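# THE RATE OF CONVERGENCE OF NASH'S DIAGONALLY SCALED TRUNCATED-NEWTON METHOD

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nash's truncated-Newton method builds a preconditioner from its inner conjugate-gradient iterations by carrying along the diagonal of a BFGS matrix. We ask what this diagonal achieves when the inner iteration is truncated. We assume exact arithmetic and positive-definite Hessians that one unknown diagonal matrix approximates within a factor $\kappa$, and we use the computed diagonal as the whole preconditioner.

For every truncation rule, after a transient determined by the initial scaling, $\kappa$ inner iterations on average reduce the squared energy-norm error by a factor $e$. With $q$ inner iterations per step, the exact Hessian diagonal, which the recurrence was meant to estimate, can be slower by a factor of order $\kappa/q$. For every $q\ge2$ and all large $\kappa$, we construct a quadratic and a starting point for which our rate is attained up to an absolute constant. Longer inner iterations therefore give no acceleration in the worst case.

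We also prove a Chebyshev bound in which the condition number is replaced by a product of Rayleigh quotients of two explicit vectors. A recurrence based on these vectors restores the acceleration in the long run, with no extra matrix-vector products.

**Key words.** truncated-Newton method, diagonal preconditioning, BFGS update, conjugate-gradient method, Chebyshev bound

## 1. Introduction.

A truncated-Newton method for minimizing a function $F$ of $n$ variables applies a few conjugate-gradient iterations to

$$G^{(k)}p=-g^{(k)},\tag{1}$$

where $g^{(k)}$ and $G^{(k)}$ are the gradient and Hessian at $x^{(k)}$. A line search along the resulting direction gives $x^{(k+1)}$. Often the Hessian is available only through its products with vectors, and a preconditioner must be assembled from those products.

Nash (1984, § 3.2), (1985) proposed an inexpensive way to do this. Each inner iteration supplies a pair $(u,G^{(k)}u)$. The pairs are fed to the BFGS formula, only the diagonal of the result is kept, and this diagonal scales the next system. If all $n$ inner iterations are performed, the recurrence returns the diagonal of $G^{(k)}$. But the method is designed to perform far fewer. What is the scaling worth then, and how does its worth depend on the truncation? We know of no earlier rate for this recurrence. The recent study of Nash's method by Ansari-Önnestam, Forsgren and Gill (2026) concerns its modified factorization.

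Write $A\preceq B$ if $B-A$ is positive semidefinite. Our hypothesis is that, for some positive diagonal matrix $D_*$,

$$G^{(k)}\preceq D_*\preceq\kappa G^{(k)}\qquad\text{for all }k.\tag{2}$$

Neither $D_*$ nor $\kappa$ is known to the algorithm. For a single matrix $G$, the least possible $\kappa$ is the best condition number attainable by diagonal scaling, which we denote by $\kappa_*(G)$.

Scaling by the diagonal of $G$ is within a factor $n$ of optimal (van der Sluis (1969)). Jambulapati et al. (2023) showed that it gives condition number at most $\kappa_*^2$, and that this order is attained. They also compute a nearly optimal scaling of one fixed matrix at the cost of $\kappa_*^{3/2}$ products, up to logarithmic factors.

Other methods learn a scaling during the minimization. The gradient method of Kunstner et al. (2023) comes within a factor of order $\sqrt n$ of optimally scaled steepest descent. That of Gao et al. (2024) asymptotically needs $O(\kappa_*\log(1/\varepsilon))$ iterations. Tyurin et al. (2026) treat an unknown diagonal metric when the minimum value is known. These algorithms were designed to compete with the best scaling.

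We show in § 2.2 that Nash's recurrence already does so. Under (2), and for any truncation rule, it needs at most $\psi_0+\kappa\log(1/\varepsilon)$ inner iterations, rounded up, to bring the product of the squared error-reduction factors down to $\varepsilon$. Here $\psi_0$ measures the error in the initial scaling. The proof is a short adaptation of the trace-determinant argument of Byrd and Nocedal (1989), with a weight matrix as in Jin, Jiang and Mokhtari (2024). Related diagonal updates, driven by the outer steps, appear in Gill and Murray (1979) and Gilbert and Lemaréchal (1989).

Since the inner solver is the conjugate-gradient method, one expects $\kappa$ to improve to $\sqrt\kappa$ as the inner iteration is lengthened. We prove in § 2.3 that it does not. For every number $q\ge2$ of inner iterations, the worst-case long-run cost is of order $\kappa$. In §§ 2.4 and 2.5 we remove this loss. Nash's recurrence squares certain vectors and then adds them, and the remedy is to add them first. Consequences for nonquadratic functions are given in § 3.

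The results have some limits. Arithmetic is exact throughout. Nash applies two limited-memory updates on top of the diagonal; Theorem 1 allows for such updates, but the other rates concern the diagonal alone. Modified Hessians are covered only if they satisfy (2). Finally, $\psi_0$ is typically at least of order $n$, so the bounds describe long runs. They do not compete with untruncated conjugate gradients on a single system.

## 2. Scaling a sequence of linear systems.

Except in the example of § 2.3, the systems (1) in this section need not come from a function. The matrices may be any that satisfy (2), the right-hand sides may be any nonzero vectors, and both may depend on the current scaling.

### 2.1. The inner iteration.

We drop the index $k$ and let $C$ be a positive-definite preconditioner. Starting from $p_0=0$, $r_0=-g$ and $u_0=C^{-1}r_0$, the method computes

$$p_{j+1}=p_j+\alpha_ju_j,\qquad r_{j+1}=r_j-\alpha_jGu_j,\qquad u_{j+1}=C^{-1}r_{j+1}+\frac{\nu_{j+1}}{\nu_j}u_j,$$

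where $\nu_j=r_j^TC^{-1}r_j$ and $\alpha_j=\nu_j/u_j^TGu_j$. It always stops if a residual vanishes.

We use the following standard facts (Hestenes and Stiefel (1952)). The $r_j$ are $C^{-1}$-orthogonal, the $u_j$ are $G$-orthogonal, and

$$Cu_j=\nu_j\sum_{i\le j}\frac{r_i}{\nu_i},\qquad r_i^Tu_j=\begin{cases}\nu_j,&i\le j,\\0,&i>j.\end{cases}\tag{3}$$

The squared energy-norm error and its decrement are

$$\epsilon_j=r_j^TG^{-1}r_j,\qquad\Delta_j=\epsilon_j-\epsilon_{j+1}=\frac{\nu_j^2}{u_j^TGu_j}.$$

If $q$ steps are taken, the *reduction factor* is $\eta=(\epsilon_q/\epsilon_0)^{1/2}$. For the $k$th system we write $q_k$ and $\eta_k$. Define

$$v_j=\frac{r_j}{\sqrt{\nu_j}},\qquad y_j=\frac{Gu_j}{(u_j^TGu_j)^{1/2}}=\frac{r_j-r_{j+1}}{\sqrt{\Delta_j}}.$$

The Lanczos vectors $v_j$ are $C^{-1}$-orthonormal. The vectors $y_0,\dots,y_{q-1}$ are $G^{-1}$-orthonormal and are $G^{-1}$-orthogonal to $r_q$.

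Let

$$B_j=C+\sum_{i<j}(y_iy_i^T-v_iv_i^T).$$

Conjugacy and (3) give $B_ju_j=r_j$ and $u_j^TB_ju_j=\nu_j$. Hence $B_{j+1}$ is the BFGS update of $B_j$ with the pair $(u_j,Gu_j)$, and is positive definite. This is the equivalence on which Nash's construction rests (see also Nazareth (1979)). The next scaling is $\operatorname{diag}B_q$, where $\operatorname{diag}$ sets the off-diagonal entries to zero. With $C=D^{(k)}$, Nash's recurrence is therefore

$$D^{(k+1)}=D^{(k)}+\operatorname{diag}\sum_{j<q_k}(y_jy_j^T-v_jv_j^T).\tag{4}$$

### 2.2. An upper bound for Nash's recurrence.

For positive-definite $B$, let

$$\psi(B)=\operatorname{tr}(D_*^{-1}B)-\log\det(D_*^{-1}B)-n\ge0.$$

By Hadamard's inequality,

$$\psi(\operatorname{diag}B)\le\psi(B).\tag{5}$$

Let $D^{(0)}$ be any positive diagonal matrix, and put $\psi_0=\psi(D^{(0)})$. If $D^{(0)}\preceq D_*$, then $\psi_0\le\sum_i\log\big((D_*)_{ii}/D^{(0)}_{ii}\big)$.

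THEOREM 1. *Suppose that $m$ systems satisfying (2) are treated with the scalings (4), using $N=q_0+\dots+q_{m-1}$ inner iterations in all. Then*

$$\prod_{k<m}\eta_k^2\le\exp\Big(-\frac N\kappa e^{-\psi_0/N}\Big)\le\exp\Big(-\frac{N-\psi_0}{\kappa}\Big).\tag{6}$$

*More generally, let each preconditioner $C$ be obtained from $D^{(k)}$ by BFGS updates with pairs $(s,\bar Gs)$, where each $\bar G$ satisfies (2), and let $D^{(k+1)}=\operatorname{diag}B_{q_k}$. If there are $R$ such updates in all, then (6) holds with $\psi_0+R\log\kappa$ in place of $\psi_0$.*

*Proof.* Consider one update

$$B_+=B-\frac{Bss^TB}{s^TBs}+\frac{\bar Gss^T\bar G}{s^T\bar Gs},\qquad\frac{\det B_+}{\det B}=\frac{s^T\bar Gs}{s^TBs}.$$

By (2), $\kappa^{-1}\bar G^{-1}\preceq D_*^{-1}\preceq\bar G^{-1}$. Using this and $1-x\le-\log x$, we find

$$\psi(B_+)-\psi(B)\le1-\frac{s^TB\bar G^{-1}Bs}{\kappa\,s^TBs}-\log\frac{s^T\bar Gs}{s^TBs}\le\log(\kappa\rho),\tag{7}$$

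where

$$\rho=\frac{(s^TBs)^2}{(s^T\bar Gs)(s^TB\bar G^{-1}Bs)}\le1.$$

For an inner iteration, $s=u_j$ and $Bs=r_j$, so that $\rho=\Delta_j/\epsilon_j=1-\epsilon_{j+1}/\epsilon_j$.

Sum (7) over all updates, using (5) and $\psi\ge0$. The values of $\rho$ for the $N$ inner iterations then satisfy

$$\sum\log(\kappa\rho)\ge-\psi_0-R\log\kappa.$$

The arithmetic-geometric mean inequality gives $\sum\rho\ge(N/\kappa)\exp(-(\psi_0+R\log\kappa)/N)$. The result follows from $\prod\eta_k^2=\prod(1-\rho)\le\exp(-\sum\rho)$ and $e^{-x}\ge1-x$. □

With two limited-memory updates and $q$ inner iterations per system, the long-run bound has $\kappa^{1+2/q}$ in place of $\kappa$. This is $O(\kappa)$ once $q\ge\log\kappa$.

### 2.3. A matching lower bound.

The bound (6) does not improve as the inner iterations are lengthened. The next theorem shows that this is a property of the method, even on a fixed quadratic. We have not tried to optimize the constant.

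THEOREM 2. *Let $q\ge2$ and $\kappa\ge2100$. There are a positive-definite matrix $G$ of order $O(q^2)$ with $\kappa_*(G)\le\kappa$, and a point $x^{(0)}\ne0$, with the following property. Apply the truncated-Newton method to $F(x)=\frac12x^TGx$, with $q$ inner iterations, exact line searches, and the scalings (4) started from $D^{(0)}=I$. Then for every $k$,*

$$D^{(k)}=I,\qquad F(x^{(k)})\ge\Big(1-\frac{2100}{\kappa}\Big)^{qk}F(x^{(0)}).$$

*Proof.* We first find a small matrix on which the residual alternates between two directions. We then embed it in coordinates in which the correction in (4) vanishes, although a good diagonal scaling exists.

*Step 1: the small matrix.* Put

$$\gamma=\frac{1050}{\kappa}\le\frac12,\qquad\tau=\Big(\frac{1-\gamma}{1+\gamma}\Big)^{1/2},\qquad\beta=\frac{\tau}{1+\tau^2}.$$

Then $\beta^2=(1-\gamma^2)/4$ lies in $[3/16,1/4]$. Let $e_0,\dots,e_q$ be the coordinate vectors of $R^{q+1}$. Let $H$ have ones on its first subdiagonal and superdiagonal, and zeros elsewhere. Define

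$$A=I-\beta H-\beta\tau(e_0e_0^T+e_qe_q^T).$$

Then $0\prec A\preceq2I$, and multiplication verifies that

$$(A^{-1})_{ij}=\tau^{|i-j|}/\gamma,$$

a multiple of the matrix of Kac, Murdock and Szegő (1953).

The first $q$ pivots of $A$ equal $1/(1+\tau^2)$, and its Cholesky multipliers equal $-\tau$. The unpreconditioned iteration on $A$ with $r_0=e_0$ therefore gives

$$r_j=\tau^je_j,\qquad\epsilon_j=\tau^{2j}/\gamma,\qquad y_j=\frac{e_j-\tau e_{j+1}}{(1+\tau^2)^{1/2}}.$$

Thus $q$ steps take the residual $e_0$ to $\tau^qe_q$. The matrix $A$ commutes with the reversal $P:e_j\mapsto e_{q-j}$, so they also take $e_q$ to $\tau^qe_0$. In the two cases,

$$\sum_{j<q}(y_jy_j^T-v_jv_j^T)=M_\pm:=-\beta H\pm\beta\tau(e_qe_q^T-e_0e_0^T).$$

Call a vector $f$ *neutral* if $f^THf=0$ and $(e_0^Tf)^2=(e_q^Tf)^2$. A neutral vector satisfies $f^TM_+f=f^TM_-f=0$.

*Step 2: a splitting of the space.* Let $\xi=0$ if $q$ is even, and let $\xi=(e_l-e_{l+1})/\sqrt2$ if $q=2l+1$. The matrix $J=P+2\xi\xi^T$ is symmetric and orthogonal, with $Je_0=e_q$ and $\operatorname{tr}(JH)=0$. Hence on each of the two eigenspaces of $J$ we have $(e_0^Tf)^2=(e_q^Tf)^2$, and the compression of $H$ has trace zero.

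Let $A'=\frac12(A+JAJ)$. Since $\xi^TA\xi\le3/2$ and $\xi^TA^{-1}\xi\le1$,

$$\|Jx\|_A\le\|x\|_A+2|\xi^Tx|\,\|\xi\|_A\le(1+\sqrt6)\|x\|_A,$$

where $\|x\|_A^2=x^TAx$. Therefore

$$\tfrac12A\preceq A'\preceq7A.\tag{8}$$

As $A'$ commutes with $J$, they have a common orthonormal eigenbasis $\phi_0,\dots,\phi_q$. Divide the indices into two classes according to the eigenvalue of $J$. The eigenvalues of $A'$ are $\lambda_i=\phi_i^TA\phi_i\in(0,2]$, and

$$\sum_i\lambda_i^{-1}\le\sum_i\phi_i^TA^{-1}\phi_i=(q+1)/\gamma.\tag{9}$$

Put

$$a_i=-\beta\phi_i^TH\phi_i=\lambda_i-1+2\beta\tau(e_0^T\phi_i)^2.$$

Fix a class. Its $a_i$ sum to zero. Let $\mu$ be the sum of the positive ones, so that $|a_i|\le\min\{1,\mu\}$. We need a lower bound on $\mu$.

For the appropriate sign, the eigenspace of this class contains the orthonormal vectors $(e_j\pm e_{q-j})/\sqrt2$, $0\le j<\lfloor q/2\rfloor$. The entry of $A$ between consecutive ones is $-\beta$. Taking the Frobenius norm of the compression of $A-I$, we obtain

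$$\sum_{\rm class}|\lambda_i-1|\ge\sum_{\rm class}(\lambda_i-1)^2\ge2(\lfloor q/2\rfloor-1)\beta^2\ge\tfrac3{16}(q-3).$$

Also $\sum_{\rm class}(e_0^T\phi_i)^2=\frac12$. Hence $2\mu\ge\frac3{16}(q-3)-\frac12$, which implies $q+1\le18\max\{1,\mu\}$. If $\mu>0$, then $|a_j|/\mu\le1/\max\{1,\mu\}$, and (9) gives

$$\sum_{j\in\rm class}\frac{|a_j|}{\mu\lambda_j}\le\frac{18}{\gamma}.\tag{10}$$

*Step 3: a decomposition into neutral vectors.* For each pair $i,j$ in one class with $a_i<0<a_j$, let

$$Q_{ij}=\big(|a_j|\phi_i\phi_i^T+|a_i|\phi_j\phi_j^T\big)/\mu.$$

This has the form $ff^T+f'f'^T$, with $f$ and $f'$ multiples of $\phi_i$ and $\phi_j$ and with $f^THf=-f'^THf'$. Replacing $(f,f')$ by

$$(f\cos t+f'\sin t,\ -f\sin t+f'\cos t)$$

preserves $Q_{ij}$, and at $t=\pi/2$ it exchanges the two values of the quadratic form. For some intermediate $t$, both vectors are therefore neutral. Give each of them the weight $\min\{\lambda_i,\lambda_j\}$. If $a_i=0$, take the neutral vector $\phi_i$ itself, with weight $\lambda_i$.

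List all these vectors as $f_1,\dots,f_n$, with weights $d_1,\dots,d_n$. Then $n=O(q^2)$ and

$$\sum_lf_lf_l^T=I,\qquad\sum_ld_lf_lf_l^T\preceq A'\preceq7A.$$

Using $1/\min\{\lambda_i,\lambda_j\}\le\lambda_i^{-1}+\lambda_j^{-1}$, then (10), and finally (8) with $A\preceq2I$, we also have

$$\sum_ld_l^{-1}f_lf_l^T\preceq(A')^{-1}+\frac{18}{\gamma}I\preceq\frac{37}{\gamma}A^{-1}.$$

Let $U$ have rows $f_l^T$, and let $\hat D$ be the diagonal matrix with entries $37d_l/\gamma$. With $\chi=259/\gamma$, these relations become

$$U^TU=I,\qquad U^T\hat D^{-1}U\preceq A^{-1},\qquad U^T\hat DU\preceq\chi A.\tag{11}$$

*Step 4: the Hessian.* Define

$$G=UAU^T+\hat D-\hat DU(U^T\hat DU)^{-1}U^T\hat D.$$

Then $GU=UA$. The middle relation in (11) is equivalent to $UAU^T\preceq\hat D$, and so $G\preceq2\hat D$.

For a lower bound, write $x=Uc+b$ with $U^T\hat Db=0$. Then

$$x^TGx=\|U^Tx\|_A^2+\|b\|_{\hat D}^2,\qquad\|c\|_A=\|U^Tx-U^Tb\|_A\le\|U^Tx\|_A+\|b\|_{\hat D}.$$

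Consequently,

$$x^T\hat Dx\le\chi\|c\|_A^2+\|b\|_{\hat D}^2\le(2\chi+1)\,x^TGx.$$

Thus $G$ is positive definite, and $\kappa_*(G)\le4\chi+2\le\kappa$.

Choose $x^{(0)}=-G^{-1}Ue_0$. While the scaling is $I$, the inner iteration on $G$ is the image under $U$ of the iteration in Step 1. Its correction in (4) has entries $f_l^TM_\pm f_l=0$, so the scaling remains $I$. The exact step length is one, because $r_q^Tp_q=0$, and the next initial residual is therefore $r_q$. By induction, $F(x^{(k)})=\tau^{2qk}F(x^{(0)})$. Since $\tau^2\ge1-2\gamma$, the theorem follows. □

The residual norms in this example decrease exactly as $\tau^j$. It therefore also applies when the inner iteration is stopped at a fixed relative residual $\delta<\tau$: take the least $q$ with $\tau^q\le\delta$. The starting point is special, and we make no claim about generic starting points.

### 2.4. A Chebyshev bound with two vectors.

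In the example, the eigenvector of $A$ responsible for slow convergence is a positive combination of all the Lanczos vectors. Recurrence (4) sees only products of equal or adjacent Lanczos vectors. This suggests forming sums before squaring.

Suppose $r_q\ne0$. Let $\omega_0=\omega_q=\frac12$ and $\omega_j=1$ for $0<j<q$, and define

$$z=\frac1{\sqrt q}\sum_{j=0}^q\sqrt{\omega_j}\,v_j,\qquad w=\frac1{\sqrt q}\sum_{j=0}^{q-1}(-1)^jy_j.\tag{12}$$

Then $z^TC^{-1}z=w^TG^{-1}w=1$. The Rayleigh quotients

$$h=w^TC^{-1}w,\qquad\ell=z^TG^{-1}z$$

satisfy $h\le\lambda_{\max}(C^{-1}G)$ and $\ell\le1/\lambda_{\min}(C^{-1}G)$.

Let $T_q$ denote the Chebyshev polynomial of degree $q$. The classical bound is $\eta\le1/T_q(1+2/(\kappa_C-1))$, where $\kappa_C$ is the ratio of these extreme eigenvalues. The next result replaces $\kappa_C-1$ by $h\ell$. Thus slow convergence is always exhibited by the two vectors (12), with essentially no loss in the constant.

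THEOREM 3. *If $G$ and $C$ are positive definite, $q\ge1$ and $r_q\ne0$, then*

$$\eta\le1\Big/T_q\Big(1+\frac2{h\ell}\Big).$$

*Proof.* Put $c_j=(\omega_j\nu_j)^{-1/2}$ and $S_i=\sum_{j\le i}\omega_jc_j$. Expanding $w$ in the residuals gives

$$qh=\frac{\nu_0}{\Delta_0}+\sum_{j=1}^{q-1}\nu_j\big(\Delta_{j-1}^{-1/2}+\Delta_j^{-1/2}\big)^2+\frac{\nu_q}{\Delta_{q-1}}.\tag{13}$$

The end terms are $4\omega_0/(c_0^2\Delta_0)$ and $4\omega_q/(c_q^2\Delta_{q-1})$. The $j$th middle term is at least $4/\big(c_j^2\sqrt{\Delta_{j-1}\Delta_j}\big)$. The arithmetic-geometric mean inequality, with weights $\omega_j/q$, yields

$$\frac1q\sum_{i<q}\log(c_ic_{i+1}\Delta_i)\ge\log\frac4h.\tag{14}$$

Next,

$$\sqrt q\,z=\sum_{j\le q}\omega_jc_jr_j=\sum_{i<q}S_i(r_i-r_{i+1})+S_qr_q,$$

and the terms on the right are $G^{-1}$-orthogonal. With the convention $\Delta_q=\epsilon_q$, this gives

$$q\ell=\sum_{i=0}^q\Delta_iS_i^2=\sum_{i=0}^q\ \sum_{j,j'\le i}\omega_j\omega_{j'}\Delta_ic_jc_{j'}.\tag{15}$$

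We compare (15) with a reference sequence. Define $t>0$ by $\cosh qt=1/\eta$, and let $\sigma=2\cosh t-2$. Scaling $g$ does not change $h$, $\ell$ or $\eta$, so we may assume that

$$\epsilon_q=(\sinh t\,\sinh qt\,\cosh qt)^{-1}.$$

Set

$$\bar c_j=\cosh jt,\qquad\bar S_i=\sum_{j\le i}\omega_j\bar c_j,\qquad\bar\Delta_i=\frac1{\bar c_i\bar c_{i+1}}\quad(i<q),\qquad\bar\Delta_q=\Delta_q.$$

Since $\bar\Delta_i\sinh t=\tanh(i+1)t-\tanh it$ for $i<q$,

$$\sum_{i<q}\bar\Delta_i=\frac{\tanh qt}{\sinh t}=\epsilon_0-\epsilon_q=\sum_{i<q}\Delta_i.\tag{16}$$

The recurrence $\bar c_{j+1}-2\bar c_j+\bar c_{j-1}=\sigma\bar c_j$ shows that $\sigma\bar S_i=\bar c_{i+1}-\bar c_i$ for $i<q$, and that $\sigma\bar S_q=\sinh t\,\sinh qt$. By telescoping,

$$\sigma\sum_{i=j}^q\bar\Delta_i\bar S_i=1/\bar c_j.\tag{17}$$

The identity $(\bar c_{i+1}-\bar c_i)^2=\sigma\bar c_i\bar c_{i+1}-\sinh^2t$ gives

$$\sigma\bar\Delta_i\bar S_i^2=1-\frac{\sinh^2t}{\sigma}\bar\Delta_i\qquad(i<q).\tag{18}$$

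Now introduce the positive weights

$$\pi_{ijj'}=\frac\sigma q\,\omega_j\omega_{j'}\bar\Delta_i\bar c_j\bar c_{j'},\qquad0\le j,j'\le i\le q.$$

By (17), their sum for fixed $j$ is $\omega_j/q$, and likewise for fixed $j'$. In particular their total is one. Their sum for fixed $i<q$ is $1/q$ times (18). By (15), $\sigma\ell$ is the $\pi$-average of the ratios $\Delta_ic_jc_{j'}/(\bar\Delta_i\bar c_j\bar c_{j'})$. Concavity of the logarithm therefore gives

$$\log(\sigma\ell)\ge\frac2q\sum_{j\le q}\omega_j\log\frac{c_j}{\bar c_j}+\frac1q\sum_{i<q}\log\frac{\Delta_i}{\bar\Delta_i}-\frac{\sinh^2t}{q\sigma}\sum_{i<q}\bar\Delta_i\log\frac{\Delta_i}{\bar\Delta_i}.$$

The last sum is nonpositive, by (16) and $\log x\le x-1$. Because $\bar c_i\bar c_{i+1}\bar\Delta_i=1$, the first two terms together equal the left side of (14). Hence $\sigma\ge4/(h\ell)$, that is, $\cosh t\ge1+2/(h\ell)$. Finally, $1/\eta=T_q(\cosh t)$. □

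Averaging arguments of this kind are familiar in the spectral theory of Jacobi matrices (compare Deift and Simon (1983)). We have not seen the inequality itself before.

### 2.5. A modified recurrence.

Fix $0<\theta<1$, precondition by $C=D^{(k)}$, and replace (4) by

$$D^{(k+1)}=D^{(k)}+\theta\operatorname{diag}(ww^T-zz^T).\tag{19}$$

If the inner iteration ends with a zero residual, the scaling is left unchanged. The sums (12) can be accumulated without knowing $q$ in advance. They require two stored vectors, $O(n)$ operations per inner iteration, and no additional products with $G$. The number $\ell$ is never computed.

THEOREM 4. *Under (2), the scalings (19) are positive definite. For any truncation rule there are numbers $K_k\ge1/(2q_k^2)$ such that, for every $m\ge1$,*

$$\eta_k\le\frac1{T_{q_k}(1+2/K_k)},\qquad\Big(\prod_{k<m}K_k\Big)^{1/m}\le\bar K_m:=\frac{\kappa}{1-\theta}\,e^{\psi_0/(\theta m)}.\tag{20}$$

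*If every inner iteration runs for $q$ steps, or stops earlier with a zero residual, then*

$$\Big(\prod_{k<m}\eta_k\Big)^{1/m}\le\frac1{T_q(1+2/\bar K_m)}.\tag{21}$$

*Proof.* Suppose first that the final residual is nonzero, and take $K_k=h\ell$. Theorem 3 gives the bound on $\eta_k$. By (13) and (15), $q_kh\ge\nu_0/\Delta_0$ and $q_k\ell\ge S_0^2\epsilon_0=\epsilon_0/(2\nu_0)$. Hence $K_k\ge1/(2q_k^2)$.

Write $D=D^{(k)}$ and $B=D+\theta(ww^T-zz^T)$. Since $z^TD^{-1}z=1$, we have $B\succeq(1-\theta)D$, which proves positivity. Furthermore,

$$\frac{\det B}{\det D}=(1-\theta)\big(1+\theta w^T(D-\theta zz^T)^{-1}w\big)\ge(1-\theta)+\theta(1-\theta)h\ge\big((1-\theta)h\big)^\theta.$$

By (2),

$$\operatorname{tr}\big(D_*^{-1}(B-D)\big)\le\theta(1-\ell/\kappa)\le\theta\log(\kappa/\ell).$$

Combining these estimates with (5), we obtain

$$\psi(D^{(k+1)})-\psi(D^{(k)})\le\theta\log\frac{\kappa}{(1-\theta)K_k}.$$

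If the final residual is zero, this inequality and the bound on $\eta_k$ both hold with $K_k=\kappa/(1-\theta)$. Summing over $k$ proves (20).

The function

$$\log T_q(1+2/K)=\log\cosh\big(2q\operatorname{arsinh}K^{-1/2}\big)$$

is decreasing and convex in $\log K$, because $\operatorname{arsinh}e^x$ is convex and $\log\cosh$ is increasing and convex on $[0,\infty)$. Jensen's inequality now gives (21). □

As $m\to\infty$, $\bar K_m$ tends to $\kappa/(1-\theta)$. When $n>q$ and $\kappa>1$, no rule that chooses a diagonal scaling before seeing the system can guarantee (21) with a number below $\kappa-1$.

To see this, we use a result of Greenbaum (1979): if $C^{-1}G$ has distinct eigenvalues $\lambda_0,\dots,\lambda_q$ on an invariant subspace, then some right-hand side gives

$$1/\eta=\sum_i\prod_{j\ne i}|1-\lambda_i/\lambda_j|^{-1}.$$

At the $q+1$ Chebyshev extreme points of $[1/\kappa,1]$, this sum is $T_q(1+2/(\kappa-1))$. Given a diagonal $C$, place those points on the diagonal of $G$, in the order opposite to that of the corresponding entries of $C$. Complete $G$ by the identity, so that (2) holds with $D_*=I$. Division by $C$ can only move each ratio $\lambda_i/\lambda_j$ away from one. Hence $\eta\ge1/T_q(1+2/(\kappa-1))$ for some right-hand side.

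## 3. Application to unconstrained minimization.

### 3.1. Rates of convergence.

The preceding bounds give convergence without any safeguard on the condition number of the scaling. The asymptotic rate depends only on the best scaling of the Hessian at the solution.

THEOREM 5. *Let $F$ be twice continuously differentiable, with $aI\preceq\nabla^2F\preceq bI$ on $R^n$ for some $a>0$. Let $x^*$ be its minimizer, and put $\kappa_*=\kappa_*(\nabla^2F(x^*))$. Apply the truncated-Newton method with a fixed number $q$ of inner iterations (fewer only if the residual vanishes), exact line searches, and any positive diagonal $D^{(0)}$. Unless it terminates at $x^*$,*

$$\limsup_{k\to\infty}\big(F(x^{(k)})-F(x^*)\big)^{1/k}\le\begin{cases}e^{-q/\kappa_*}&\text{for (4)},\\[3pt]T_q\big(1+2(1-\theta)/\kappa_*\big)^{-2}&\text{for (19)}.\end{cases}$$

*Proof.* Condition (2) holds with $D_*=bI$ and $\kappa=b/a$. By Theorem 1 or Theorem 4, there is a constant $\eta<1$ such that $\eta_k\le\eta$ infinitely often. The search direction satisfies $-g^Tp=p^TGp=(1-\eta_k^2)\epsilon_0$. At each such iteration, the line search therefore decreases $F$ by at least

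$$\frac{(g^Tp)^2}{2b\|p\|^2}\ge\frac{a(1-\eta^2)}{2b^2}\|g\|^2.$$

Thus $\liminf\|g^{(k)}\|=0$. Monotonicity and strong convexity imply $x^{(k)}\to x^*$.

Fix $\kappa>\kappa_*$. By continuity, (2) holds with this $\kappa$ and some $D_*$ from some iteration onward. Renumber the iterations from there.

The earlier proofs supply numbers $\bar\eta_k\ge\eta_k$ that are bounded away from zero and obey the same product bounds. For (19), take $\bar\eta_k=1/T_q(1+2/K_k)$. For (4), take $\bar\eta_k^2=\exp(-\sum\rho)$, summed over the $q$ inner iterations, with $\rho=1$ for any step omitted after a zero residual. The added terms $\log(\kappa\rho)$ are nonnegative, so (6) holds for the $\bar\eta_k$ with $N=qm$.

By Taylor's theorem, $F(x^{(k)})-F(x^*)=\frac12\epsilon_0(1+o(1))$. Since $\|p\|=O(\|g\|)$, the gradient at $x^{(k)}+p$ differs from the negative of the final residual by $o(\|g\|)$. The line search does at least as well as the unit step, and hence

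$$\frac{F(x^{(k+1)})-F(x^*)}{F(x^{(k)})-F(x^*)}\le(\eta_k+o(1))^2\le(1+o(1))\,\bar\eta_k^2.$$

Multiply these inequalities, apply (6) or (21), and let $\kappa$ decrease to $\kappa_*$. □

### 3.2. Comparison with the exact diagonal.

Recurrence (4) was introduced as an estimate of $\operatorname{diag}G$, so it is natural to compare the two. The following example uses the block-diagonal idea behind the lower bound of Jambulapati et al. (2023).

Let $\kappa\ge4$, and let $\lambda_0,\dots,\lambda_q$ be the Chebyshev extreme points of $[2/\kappa,\kappa/2]$. For each $\lambda_i$, form a block of order $l\ge\kappa$ with unit diagonal and with all off-diagonal entries equal to $(\lambda_i-1)/(l-1)$. Its eigenvalues are $\lambda_i$ and $(l-\lambda_i)/(l-1)\in[\frac12,2]$, so its condition number is at most $\kappa$. The direct sum $G$ has $\operatorname{diag}G=I$, and scaling each block separately shows that $\kappa_*(G)\le\kappa$.

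Give the initial gradient components $\sqrt{\omega_i}$ along the eigenvectors for the $\lambda_i$. By discrete Chebyshev orthogonality, the residual polynomial after $q$ steps is the shifted Chebyshev polynomial. It has equal modulus at all the $\lambda_i$, so the same polynomial recurs after every restart. With the exact diagonal as preconditioner, every major iteration thus has

$$\eta_k=1\Big/T_q\Big(1+\frac8{\kappa^2-4}\Big),\qquad-\log\eta_k^2\le\frac{16q^2}{\kappa^2-4}.$$

Table 1 summarizes the results. In its first and third rows, the upper bounds are the classical Chebyshev bounds for condition numbers $\kappa^2$ and $\kappa$.

TABLE 1. *Worst-case long-run number of matrix-vector products needed to reduce $F-F(x^*)$ by a factor $e$, on convex quadratics with $\kappa_*\le\kappa$, for large $\kappa$ and $2\le q\le\sqrt\kappa$.*

| Scaling | Products |
|---|---|
| Exact diagonal of the Hessian | $\Theta(\kappa^2/q)$ |
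| Nash's recurrence (4) | $\Theta(\kappa)$ |
| Optimal diagonal, known in advance | $O(\kappa/q)$ |
| Recurrence (19), with $\theta$ fixed | $O(\kappa/q)$ |

## 4. Conclusions.

Under condition (2), Nash's recurrence has a long-run cost at most proportional to $\kappa$, whatever the truncation rule. For short inner iterations, this worst-case guarantee is better than that of the exact Hessian diagonal. The same order is attained for every $q\ge2$, so the recurrence can forfeit all of the acceleration of the conjugate-gradient method.

The loss can be avoided using the vectors that the inner iteration already produces. Two sums of those vectors control the Chebyshev bound, and updating the diagonal with their squares gives a long-run guarantee close to that of the optimal scaling. We have reported no numerical experiments. The effect of rounding errors, the behavior of (4) from generic starting points, and a lower bound that includes the limited-memory updates remain open.
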